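# The size of the kernel average and of convex representations of finite monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Wang used their kernel average to attach to every monotone operator on a reflexive space an explicit autoconjugate function that represents a maximal monotone extension. We ask how much simpler such a function can be when the operator acts on $\mathbb R^n$, $n\ge2$, and has at most $N$ points in its graph. The *size* of a convex function is the least number of convex regions that cover the space and on each of which its proximal mapping is affine.

For fixed $n$, the kernel average with the quadratic kernel has worst-case size $\Theta(N^{2n})$, even for cyclically monotone operators. We construct operators for which every closed convex function between the Fitzpatrick function and its transposed conjugate has size $\Omega(N^n)$. The graph of every such function also needs $\Omega(N^n)$ semialgebraic cells of bounded complexity. The bound on the size is sharp when autoconjugacy is not required. It is also sharp for autoconjugates of cyclically monotone operators when $n$ is even. For general monotone operators, the optimal exponent for autoconjugates is only located between $n$ and $2n$.

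**2020 Mathematics Subject Classification:** Primary 47H05, 52A41; Secondary 52B05, 68U05.

**Keywords:** Autoconjugate, Fitzpatrick function, kernel average, monotone operator, nested polytopes, piecewise linear-quadratic function, proximal mapping.

## 1 Introduction

Throughout, $n\ge 2$ and $Z=\mathbb R^n\times\mathbb R^n$ carries the Euclidean norm. We write $\Gamma(Z)$ for the proper lower semicontinuous convex functions on $Z$, and $\operatorname{Prox}_f=(\mathrm{Id}+\partial f)^{-1}$. Other notation follows [12, 13]. For $z=(x,x^*)$ and $w$ in $Z$, put
$$Sz=(x^*,x),\qquad [z,w]=\langle z,Sw\rangle,\qquad q(z)=\tfrac12[z,z]=\langle x,x^*\rangle,\qquad f^\sharp=f^*\circ S .$$
A function $f$ is *autoconjugate* if $f^\sharp=f$. Operators are identified with their graphs, so a nonempty set $A\subset Z$ is monotone when $q(z-w)\ge0$ for all $z,w\in A$. Its Fitzpatrick function [7] is
$$F_A(z)=\sup_{w\in A}\big([z,w]-q(w)\big),$$
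and $F_A^\sharp$ is the closed convex hull of $q+\iota_A$. Set
$$\mathcal F(A)=\{f\in\Gamma(Z):\ F_A\le f\le F_A^\sharp\}.$$

This class contains every $f\in\Gamma(Z)$ such that $f\ge q$ with equality on $A$. The upper bound is clear. For the lower bound, take $w\in A$ and compare derivatives at $\theta=0$ in $q(w+\theta(z-w))\le(1-\theta)q(w)+\theta f(z)$.

In particular, $\mathcal F(A)$ contains every solution of Fitzpatrick's problem [7, Problem 5.5], that is, every autoconjugate that equals $q$ on $A$. Bauschke and Wang [4] solved this problem with a kernel average. For the quadratic kernel their solution is
$$R_A(z)=\min_{v\in Z}\Big(\tfrac12F_A(z+v)+\tfrac12F_A^\sharp(z-v)+\tfrac12\|v\|^2\Big).$$
When $A$ is finite, $R_A$ is piecewise linear-quadratic, and we can count its pieces.

**Definition 1.1 (size)** *For $f\in\Gamma(\mathbb R^d)$, let $\operatorname{size}f\in\{1,2,\dots,\infty\}$ be the least number of closed convex sets whose union is $\operatorname{gra}\partial f$.*

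The map $(z,u)\mapsto(z+u,z)$ carries $\operatorname{gra}\partial f$ onto $\operatorname{gra}\operatorname{Prox}_f$. Hence $\operatorname{size}f$ is also the least number of closed convex sets that cover $\mathbb R^d$ and on each of which $\operatorname{Prox}_f$ is affine. Conjugation and invertible linear substitutions preserve the size.

**Example 1.2 (piecewise linear-quadratic functions)** A convex quadratic has size $1$, and $|\cdot|$ on $\mathbb R$ has size $3$. Every piecewise linear-quadratic function in $\Gamma(\mathbb R^d)$ has finite size [13, Proposition 12.30].

**Example 1.3 (Fenchel sum)** Let $\varphi\in\Gamma(\mathbb R^n)$ and $A\subset\operatorname{gra}\partial\varphi$. Then $\varphi\oplus\varphi^*$ is an autoconjugate member of $\mathcal F(A)$, and its size is at most $(\operatorname{size}\varphi)^2$.

Our aim is to find the size of $R_A$ and to bound what any other construction could save. For fixed $n$ and operators with at most $N$ points, we obtain the following worst-case sizes. Explicit constants are given in Corollary 4.5.

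| Function | Operators | Worst-case size |
|---|---|---|
| $R_A$ | monotone, or cyclically monotone | $\Theta(N^{2n})$ |
| best member of $\mathcal F(A)$ | monotone | $\Theta(N^n)$ |
| best autoconjugate in $\mathcal F(A)$ | cyclically monotone, $n$ even | $\Theta(N^n)$ |
| best autoconjugate in $\mathcal F(A)$ | monotone | $\Omega(N^n)$ and $O(N^{2n})$ |

Section 2 contains the upper bounds and determines the worst-case size of the kernel average. In Section 3 we give $O(N)$ points and $O(N)$ halfspaces in dimension $2n$ such that every closed convex set between them has $\Omega(N^n)$ faces. In Section 4 a monotone operator forces the minimizers of every $f\in\mathcal F(A)$ into this position. This gives the main lower bound, Theorem 4.4.

## 2 The Size of the Kernel Average

**Fact 2.1** (See [4, Theorem 5.7 and Corollary 4.4], and also [3].) *If $A$ is monotone, then $R_A$ is an autoconjugate member of $\mathcal F(A)$, and*
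$$\operatorname{Prox}_{R_A}=\tfrac12\operatorname{Prox}_{F_A}+\tfrac12\operatorname{Prox}_{F_A^\sharp}. \tag{1}$$

**Lemma 2.2** *Let $\psi$ be a maximum of at most $N$ affine functions on $\mathbb R^d$, and let $k$ be an integer with $d\le 2k\le N$. Then $\operatorname{size}\psi\le4(11N/k)^k$.*

*Proof.* Write $\psi=\max_i(\langle\cdot,u_i\rangle-r_i)$, and let $P$ be the convex hull of the points $(u_i,r_i)$. For a nonempty face $\Phi$ of $P$, consider the set of $y$ such that $(y,-1)$ attains its maximum over $P$ at every point of $\Phi$. Its product with the projection of $\Phi$ to $\mathbb R^d$ is closed and convex. The union of these products is $\operatorname{gra}\partial\psi$.

We have $\dim P\le2k+1$. By the upper bound theorem [10], $P$ has no more faces than the cyclic polytope with the same dimension and number of vertices. That polytope is simplicial and has at most $2\binom Nk$ facets. Hence $P$ has at most $2^{2k+2}\binom Nk\le4(4eN/k)^k$ nonempty faces. ■

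**Corollary 2.3 (upper bounds)** *Let $A$ be monotone with at most $N$ points, where $N\ge2n$. Then*
$$\operatorname{size}F_A\le4(11N/n)^n,\qquad \operatorname{size}R_A\le16(11N/n)^{2n}.$$
*If $A$ is cyclically monotone and $k=\lceil n/2\rceil$, then $\mathcal F(A)$ contains an autoconjugate of size at most $16(11N/k)^{2k}$.*

*Proof.* The first bound is Lemma 2.2. For the second, use (1) and intersect the regions of the two proximal mappings.

If $A$ is cyclically monotone, then $A\subset\operatorname{gra}\partial h$ for some $h\in\Gamma(\mathbb R^n)$ [12, Theorem 24.8]. The same inclusion holds for $\varphi=\max_{(x,x^*)\in A}(h(x)+\langle\cdot-x,x^*\rangle)$. Apply Lemma 2.2 and Example 1.3. ■

The next result shows that the squaring in this proof really occurs.

**Theorem 2.4 (kernel average)** *For every $M\ge1$ there is a cyclically monotone $A\subset Z$ with $2n(M+1)+1$ points such that $\operatorname{size}R_A\ge M^{2n}$.*

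*Proof.* We use the orthonormal coordinates $a=(x+x^*)/\sqrt2$ and $b=(x-x^*)/\sqrt2$. In them $S(a,b)=(a,-b)$ and $q=\frac12(\|a\|^2-\|b\|^2)$, and $\{b=0\}$ is the graph of the identity. Let $e_1,\dots,e_n$ be the standard basis, indexed modulo $n$, and let $\mathbf 1=\sum_je_j$. For $0<\varepsilon<1$ put
$$u_j=(e_{j+1},\varepsilon e_j),\qquad v_j=(e_j,0),\qquad \rho=\tfrac1{2n},\qquad p=(-\mathbf 1,-\tfrac12\rho\varepsilon\mathbf 1).$$
The vectors $u_j,v_j$ form a basis of $Z$. Let $\alpha_j,\beta_j$ be the corresponding coordinates. The form $q$ is positive definite on each plane $V_j=\operatorname{span}\{u_j,v_j\}$, and
$$Su_j=2v_{j+1}-u_j,\qquad Sv_j=v_j,\qquad Sp=p+\rho\textstyle\sum_j(u_j-v_j). \tag{2}$$

*Step 1: the operator.* For each $j$ choose numbers $s_{j,0}<\dots<s_{j,M}$ and $\tilde s_{j,0}<\dots<\tilde s_{j,M}$ in $]0,\frac18[$, with all $2n(M+1)$ of them distinct. Consider the directions
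$$u_j+s_{j,k}v_j\qquad\text{and}\qquad v_j+\tilde s_{j,k}u_j .$$
Each such direction $y$ satisfies $[p,y]<0$. So for $\delta\ge0$ there is a unique $r>0$ with $q(p+ry)=q(p)+\delta$. Let $A$ consist of $p$ and these points $p+ry$.

As $\varepsilon,\delta\to0$, each $r$ tends to $2(1+s)/(1+s^2)\ge2$, where $s$ is the number defining $y$. The $a$-components of the directions are pairwise nonparallel. Hence the points of $A$ tend to distinct points on the graph of the identity. Such points satisfy the finitely many inequalities of cyclic monotonicity for simple cycles strictly. We may therefore fix $\varepsilon$ so that, for all small $\delta\ge0$, the set $A$ is cyclically monotone and every $r$ exceeds $1$.

*Step 2: simplices on which $F_A^\sharp$ is affine.* The points of $A\setminus\{p\}$ in $p+V_j$ lie on an ellipse whose convex hull contains $p$. For $1\le k\le M$ consider the chord joining the points defined by $s_{j,k-1}$ and $s_{j,k}$. Let $\ell_{j,k}$ be the linear form that vanishes on $V_i$ for $i\ne j$ and satisfies $\ell_{j,k}(z-p)=1$ on this chord.

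At every point $z\in A$ other than the two endpoints we have $\ell_{j,k}(z-p)<1$. Otherwise the segment $[p,z]$ would meet the chord, whereas no direction lies between the two chosen ones.

For $t\in\{1,\dots,M\}^n$, let $\Delta_t$ be the full-dimensional simplex spanned by $p$ and the chords with indices $(j,t_j)$. Let $g_t$ be the gradient of $\sum_j\ell_{j,t_j}$. The affine function $q(p)+\delta\langle g_t,\cdot-p\rangle$ is at most $q$ on $A$, with equality at the vertices of $\Delta_t$. So it coincides with $F_A^\sharp$ on $\Delta_t$. Define $\tilde\ell_{j,k}$, $\tilde\Delta_t$ and $\tilde g_t$ in the same way from the numbers $\tilde s_{j,k}$.

*Step 3: each $\Delta_t$ overlaps each $S\tilde\Delta_{\tilde t}$.* Pick $s_j\in\,]s_{j,t_j-1},s_{j,t_j}[$ and $\tilde s_j\in\,]\tilde s_{j,\tilde t_j-1},\tilde s_{j,\tilde t_j}[$. The system
$$\alpha_j=1-\tilde s_j\gamma_j,\qquad \gamma_j=s_j\alpha_j+2\alpha_{j-1}-1$$
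defines a continuous self-map of $[\frac34,1]^n$, because $\gamma_j\in[\frac12,\frac98]$ on this cube. Take a fixed point, and put $z=p+\rho\sum_j\alpha_j(u_j+s_jv_j)$. By (2),
$$Sz=p+\rho\textstyle\sum_j\gamma_j(v_j+\tilde s_ju_j).$$
Every $r$ exceeds $1$, and $\frac98n\rho<1$. Hence $z\in\operatorname{int}\Delta_t$ and $Sz\in\operatorname{int}\tilde\Delta_{\tilde t}$ for all small $\delta$, including $\delta=0$.

*Step 4: counting.* The simplices and gradients depend continuously on $\delta\ge0$. Fix a sufficiently small $\delta>0$. For every pair $(t,\tilde t)$ and all $y$ near the point $z$ of Step 3,
$$\operatorname{Prox}_{F_A^\sharp}y=y-\delta g_t,\qquad \operatorname{Prox}_{F_A^\sharp}Sy=Sy-\delta\tilde g_{\tilde t}.$$
Moreau's identity gives $\operatorname{Prox}_{F_A}y=y-S\operatorname{Prox}_{F_A^\sharp}Sy$. By (1), therefore,
$$\operatorname{Prox}_{R_A}y=\tfrac12y-\tfrac\delta2\,(g_t-S\tilde g_{\tilde t}) \tag{3}$$
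on a nonempty open set.

We claim that these $M^{2n}$ affine maps are distinct. For $k\ne k'$, the form $\ell_{j,k}-\ell_{j,k'}$ has opposite signs in the directions of the midpoints of the two chords. It is thus a nonzero multiple of $\beta_j-s\alpha_j$ for some $s\in[0,\frac18]$. Likewise, by (2), $(\tilde\ell_{j,k}-\tilde\ell_{j,k'})\circ S$ is a nonzero multiple of $\alpha_j+\tilde s(\beta_j+2\alpha_{j-1})$ for some $\tilde s\in[0,\frac18]$.

Any $2n$ forms of these two kinds, one of each kind for each $j$, are linearly independent. Indeed, a common zero satisfies $\max_j|\alpha_j|\le\frac{17}{64}\max_j|\alpha_j|$, so $\alpha=0$ and then $\beta=0$. This proves the claim.

Finally, consider a finite cover of $Z$ by closed sets on which $\operatorname{Prox}_{R_A}$ is affine. Each of the open sets in (3) meets the interior of some member. Different affine maps require different members. ■

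## 3 Minimizers and Nested Convex Sets

An *exposed face* of a closed convex set is a nonempty set of maximizers of a linear form. The zero form is allowed.

**Lemma 3.1 (minimizers)** *Let $f\in\Gamma(\mathbb R^d)$ and $\Pi=\operatorname{argmin}f\neq\varnothing$. Then $\Pi$ has at most $\operatorname{size}f$ exposed faces.*

*Proof.* Suppose that $\operatorname{gra}\partial f$ is a finite union of closed convex sets. Let $\Phi$ be the face exposed by $u$, and fix $w\in\operatorname{ri}\Phi$. Then $w$ is the projection of $w+u$ onto $\Pi$. For $\varepsilon>0$ put
$$z_\varepsilon=\operatorname{Prox}_{f/\varepsilon}(w+u),\qquad u_\varepsilon=w+u-z_\varepsilon ,$$
so that $\varepsilon u_\varepsilon\in\partial f(z_\varepsilon)$. Comparing $z_\varepsilon$ with $w$ in the proximal minimization gives $\|u_\varepsilon\|\le\|u\|$ and $f(z_\varepsilon)\le\min f+\frac\varepsilon2\|u\|^2$. Hence $z_\varepsilon\to w$ and $u_\varepsilon\to u$ as $\varepsilon\to0$. One of the convex sets, call it $C_\Phi$, contains $(z_\varepsilon,\varepsilon u_\varepsilon)$ along a sequence $\varepsilon\to0$. It then contains $(w,0)$ as well.

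Suppose that $(w',0)\in C_\Phi$. For $(z,v)\in C_\Phi$ and $0<\theta<1$, the point $(w'+\theta(z-w'),\theta v)$ lies in $\operatorname{gra}\partial f$. Testing monotonicity against $(w,0)$ and letting $\theta\to0$ gives $\langle v,w'-w\rangle\ge0$. Taking $v=\varepsilon u_\varepsilon$, we get $\langle u,w'-w\rangle\ge0$ in the limit. Since $w'\in\Pi$, it follows that $w'\in\Phi$.

Thus, if $C_\Phi=C_{\Phi'}$, each of the two faces contains a relative interior point of the other. So $\Phi=\Phi'$. ■

We now describe a configuration that forces many faces. Fix $M\ge1$, and put $\mu=(4n)^{-n}$ and $\lambda=6n/\mu$. In the plane with coordinates $(\xi,\eta)$, define points and linear forms by
$$w_k=(\lambda^{2k},\lambda^{4k})\quad(1\le k\le M),\qquad a_l(\xi,\eta)=2\lambda^{-l}\xi-\lambda^{-2l}\eta\quad(1\le l\le 2M).$$
Let $W=\{0,w_1,\dots,w_M\}$ and $h_l=\max_Wa_l\ge0$. We have $a_l(w_k)=2r-r^2$ with $r=\lambda^{2k-l}$. Hence
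$$h_l=1\quad\text{for even }l,\qquad h_l\le2/\lambda\quad\text{for odd }l. \tag{4}$$

Let $Y=(\mathbb R^2)^n$, with coordinates $(\xi_j,\eta_j)$. Write $w_{j,k}\in Y$ for $w_k$ placed in the $j$th factor, and $a_{j,l}$ for $a_l$ applied to that factor. Fix a closed cube $B$ that contains all $w_{j,k}$ in its interior, and put
$$\Omega=\{\xi_j>0\ \text{ and }\ 0<\eta_j<2n\xi_j^2\ \text{ for all }j\}.$$
For $t\in\{1,\dots,M\}^n$, the mean of $w_{1,t_1},\dots,w_{n,t_n}$ lies in the open set
$$O_t=\Omega\cap\operatorname{int}B\cap\big\{a_{j,2t_j}>\tfrac1{2n}\ \text{ and }\ \lambda^{2t_j-1}<\eta_j/\xi_j<\lambda^{2t_j+1}\ \text{ for all }j\big\}.$$
Fix $\delta_0>0$ so small that this remains true when each $w_{j,k}$ is moved by at most $\delta_0$.

**Definition 3.2** *A closed convex set $\Pi\subset Y$ is $M$-*trapped *if the following hold.*

(i) *$\Pi$ contains a point within distance $\delta_0$ of each $w_{j,k}$.*

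(ii) *$a_{j,l}\le h_l+1/\lambda$ on $\Pi\cap B$ for all $j$ and $l$.*

Roughly speaking, $\Pi$ lies between the convex hull of $n$ polygons in complementary planes and their product.

**Proposition 3.3 (nested sets)** *Let $\Pi$ be $M$-trapped. Then $\Pi\cap B\cap\Omega$ has at least $M^n$ connected components, and $\Pi$ has at least $(M/9)^n$ exposed faces.*

*Proof.* Put $K=\Pi\cap B$. By (i) and convexity, $K$ meets every $O_t$.

At a point of $\Omega$ with $\eta_j/\xi_j=\lambda^l$ we have $a_{j,l}=\xi_j^2/\eta_j>\frac1{2n}\ge3/\lambda$. By (4) and (ii), no such point belongs to $K$ when $l\in\{1,3,\dots,2M-1\}$. So points of $K$ in different sets $O_t$ lie in different components of $K\cap\Omega$. This proves the first assertion.

For the second, note that every $a_{j,l}$ is at most $2$ on $K$. Let $y_t$ maximize $\prod_ja_{j,2t_j}$ over the compact set of points of $K$ at which all the factors are nonnegative. The maximum is at least $(2n)^{-n}$, so each factor at $y_t$ lies in $[\mu,2]$. By the first-order condition, the linear form
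$$L_t=\sum_j\frac{a_{j,2t_j}}{a_{j,2t_j}(y_t)}$$
attains its maximum over $K$, which equals $n$, at $y_t$.

Let $t\ne t'$. After exchanging them if necessary, $t'_j<t_j$ for some $j$. By the definition of $a_l$, there is an affine function $\psi$ on $\mathbb R$ with
$$a_{j,2t_j-i}(y_t)=\lambda^i\psi(\lambda^i)\qquad(0\le i<2t_j).$$
We have $\psi(1)\ge\mu$ and $\psi(\lambda)\le2/\lambda\le\mu/2$. Therefore $\psi\le-\mu/2$ on $[3\lambda,\infty[$. Taking $i=2(t_j-t_j')\ge2$ gives $a_{j,2t'_j}(y_t)\le-\mu\lambda^2/2$. Hence
$$L_{t'}(y_t)\le\frac{2(n-1)}\mu-\frac{\mu\lambda^2}4<0 .$$
So the forms $L_t$ expose $M^n$ distinct faces of $K$.

Since $\Pi$ meets $\operatorname{int}B$, every normal to $K$ is the sum of a normal to $\Pi$ and a normal to $B$ at the same point [12, Corollary 23.8.1]. Each exposed face of $K$ is thus the intersection of an exposed face of $\Pi$ with one of the $9^n$ nonempty faces of $B$. ■

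## 4 Application to Monotone Operators

**Lemma 4.1** *Let $A$ be monotone with $0\in A$, let $f\in\mathcal F(A)$, and put $\Pi=\operatorname{argmin}f$. Then $\Pi=\{f=0\}$, and*
$$\{w\in A:\ q(w)=0\}\ \subset\ \Pi\ \subset\ \{y:\ [y,z]\le q(z)\ \text{ for all }z\in A\}.$$

*Proof.* We have $f\ge F_A\ge0$ everywhere and $f\le q$ on $A$. The set on the right is $\{F_A\le0\}$. ■

It remains to realize the points and halfspaces of Section 3 by a monotone set. The construction depends on the parity of $n$.

**Proposition 4.2 (even dimension)** *Let $n$ be even. There are a cyclically monotone $A\ni0$ with at most $3nM+1$ points and a linear identification of $Z$ with $Y$ under which $\operatorname{argmin}f$ is $M$-trapped for every $f\in\mathcal F(A)$.*

*Proof.* Regard $a_l$ as the vector $(2\lambda^{-l},-\lambda^{-2l})$, and choose $w^l\in W$ with $\langle a_l,w^l\rangle=h_l$. On $\mathbb R^2$ define
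$$\varphi_0=\iota_Q+\max_{w\in W}\langle-w,\cdot\rangle,\qquad Q=\{x:\ \langle a_l,x\rangle\le h_l\ \text{ for all }l\}. \tag{5}$$
Then $\varphi_0\ge0$, with equality on $W$. Let $\Lambda>0$. All products $\langle a_i,a_l\rangle$ are positive, so $-\Lambda a_l\in Q$ and $\varphi_0(-\Lambda a_l)=\Lambda h_l$. It follows that $\operatorname{gra}\partial\varphi_0$ contains $(0,0)$ and the points
$$(w_k,0),\qquad(0,-w_k),\qquad(w^l,\Lambda a_l),\qquad(-\Lambda a_l,-w^l). \tag{6}$$

Split $\mathbb R^n$ into $n/2$ coordinate planes. Let $A$ consist of $0$ and a copy of the $6M$ points (6) for each plane, with the other coordinates set to zero. Then $A\subset\operatorname{gra}\partial(\varphi_0\oplus\dots\oplus\varphi_0)$, so $A$ is cyclically monotone. Identify $(x,x^*)\in Z$ with the list of the $n$ planar blocks of $x$ and of $-x^*$.

By Lemma 4.1, $\Pi=\operatorname{argmin}f$ contains every $w_{j,k}$. The same lemma shows that corresponding blocks $x,x^*$ of a point of $\Pi$ satisfy
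$$\langle a_l,x\rangle\le h_l-\langle w^l,x^*\rangle/\Lambda,\qquad \langle a_l,-x^*\rangle\le h_l+\langle w^l,x\rangle/\Lambda .$$
Since $B$ is bounded, Definition 3.2(ii) holds once $\Lambda$ is large enough. This choice does not depend on $f$. ■

**Proposition 4.3 (dimension at least three)** *Let $n\ge3$. There are a monotone $A\ni0$ with at most $3nM+1$ points and an affine identification of $Z$ with $Y$ under which $\operatorname{argmin}f$ is $M$-trapped for every $f\in\mathcal F(A)$.*

*Proof.* We construct a quadratic form of signature $(n,n)$ on $Y$. By Sylvester's law of inertia, it can serve as $q$.

Let $o\in Y$ have $\xi_j=\frac1{2n}$ and $\eta_j=0$ for all $j$. Define points and linear forms by
$$v_{j,k}=o+w_{j,k},\qquad \phi_{j,l}=\frac{a_{j,l}}{h_l+1/\lambda+a_{j,l}(o)} .$$
The denominators are positive, and
$$\phi_{j,l}(v_{i,k})<1,\qquad\qquad \phi_{j,l}(y)\le1\ \Leftrightarrow\ a_{j,l}(y-o)\le h_l+1/\lambda. \tag{7}$$

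*Step 1: a degenerate form that vanishes at the points.* Choose distinct nonzero $\sigma_1,\dots,\sigma_n$ with sum $0$ such that the numbers $\theta_{j,k}=\sigma_j\lambda^{2k}/(1+\lambda^{2k})$ are distinct. A generic choice in the hyperplane $\sum_j\sigma_j=0$ works. Define $L=(L_1,L_2,L_3)\colon Y\to\mathbb R^3$ by
$$L=\Big(\sum_j(2\xi_j+\eta_j),\ \sum_j\sigma_j(\xi_j+\eta_j),\ \sum_j\sigma_j^2\eta_j\Big).$$
Then $Lo=(1,0,0)$ and
$$Lv_{j,k}=(1+\lambda^{2k})^2\,(1,\theta_{j,k},\theta_{j,k}^2).$$
Hence $q_0=L_2^2-L_1L_3$ vanishes at every $v_{j,k}$. Moreover, $q_0(v_{j,k}-v_{j',k'})$ is a positive multiple of $(\theta_{j,k}-\theta_{j',k'})^2$.

*Step 2: the forms remain distinct on $\ker L$.* Consider $c_1L_1+c_2L_2+c_3L_3$ with $c\neq0$, and put $P(\sigma)=c_1+c_2\sigma+c_3\sigma^2$. The coefficient of $\eta_j$ is $P(\sigma_j)$, and that of $\xi_j$ is $2P(\sigma_j)-\sigma_jP'(\sigma_j)$.

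If the combination vanishes on the $i$th factor of $Y$, then $P=c_3(\sigma-\sigma_i)^2$. In that case the coefficients of all $\eta_j$ with $j\ne i$ are nonzero and have the same sign. In particular, $L$ is onto and $\dim\ker L=2n-3$.

Let $D$ consist of the forms $\phi_{j,l}$ and the differences of distinct ones. A member of $D$ is either nonzero and supported on one factor, or supported on two factors with $\eta$-coefficients of opposite signs. Since $n\ge3$, it is not a combination of $L_1,L_2,L_3$. So we can choose $e\in\ker L$ at which no member of $D$ vanishes.

*Step 3: a nondegenerate form.* Complete $L_1,L_2,L_3$ to a system of linear coordinates by adding $y_1,\dots,y_{2n-3}$, where $y_1(e)=1$ and $y_i(e)=0$ for $i>1$. For $\varepsilon>0$ put
$$q_\varepsilon=q_0+\varepsilon^2y_1^2+\varepsilon\sum_{i=2}^{n-2}y_i^2-\varepsilon\sum_{i=n-1}^{2n-3}y_i^2 .$$
This form has signature $(n,n)$. Let $[\cdot,\cdot]$ be the symmetric bilinear form with $[y,y]=2q_\varepsilon(y)$. For a linear form $\phi$, define $\hat\phi\in Y$ by $[\hat\phi,\cdot]=\phi$. For every $\phi\in D$ and small $\varepsilon$,
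$$q_\varepsilon(\hat\phi)=\frac{\phi(e)^2}{4\varepsilon^2}+O(1/\varepsilon)>0. \tag{8}$$

Since $L$ is onto, $q_0$ takes both signs arbitrarily near each $v=v_{j,k}$. So there are points $v^\varepsilon\to v$ with $q_\varepsilon(v^\varepsilon)=0$. Fix $\varepsilon$ so small that (8) holds, each $v^\varepsilon$ is within $\delta_0$ of $v$, and
$$\phi_{j,l}(v^\varepsilon)<1,\qquad q_\varepsilon(v^\varepsilon-v'^{\,\varepsilon})>0\quad\text{for }v\ne v'. \tag{9}$$
This is possible by (7) and Step 1. Identify $(Y,q_\varepsilon)$ with $(Z,q)$.

*Step 4: the operator.* For each $\phi=\phi_{j,l}$ put $z_\phi=\hat\phi/q(\hat\phi)$. Then $q(z_\phi)=1/q(\hat\phi)>0$ and $[\cdot,z_\phi]=q(z_\phi)\phi$. Let $A$ consist of $0$, the points $v^\varepsilon$ and the points $z_\phi$. By (8) and (9),
$$q(z_\phi-v^\varepsilon)=q(z_\phi)\big(1-\phi(v^\varepsilon)\big)>0,\qquad q(z_\phi-z_\psi)=\frac{q(\hat\phi-\hat\psi)}{q(\hat\phi)\,q(\hat\psi)}>0\quad(\phi\ne\psi).$$
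Together with (9), this shows that $A$ is monotone.

By Lemma 4.1, $\Pi=\operatorname{argmin}f$ contains every $v^\varepsilon$, and $\phi_{j,l}\le1$ on $\Pi$. By (7), $\Pi-o$ is $M$-trapped. ■

A *cell of complexity $b$* is a set defined by a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$.

**Theorem 4.4 (lower bound)** *For all $n\ge2$ and $M\ge1$ there is a monotone $A\subset Z$ with at most $3nM+1$ points such that every $f\in\mathcal F(A)$ has the following properties.*

(i) $\operatorname{size}f\ge(M/9)^n$.

(ii) *If $\{(z,f(z)):z\in\operatorname{dom}f\}$ is a union of $m$ cells of complexity $b$, then $m\ge c(n,b)M^n$, where $c(n,b)>0$ depends only on $n$ and $b$.*

*If $n$ is even, $A$ can be taken cyclically monotone.*

*Proof.* Take $A$ from Proposition 4.2 if $n$ is even and from Proposition 4.3 otherwise. Let $\Pi=\operatorname{argmin}f$.

(i): Combine Lemma 3.1 and Proposition 3.3.

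(ii): Since $\Pi=\{f=0\}$, the set $\Pi\cap B\cap\Omega$ is a union of $m$ cells whose complexity is bounded in terms of $n$ and $b$. The number of connected components of a cell is bounded in terms of its complexity and the ambient dimension [2, Chapter 7]. By Proposition 3.3, the union has at least $M^n$ components. ■

**Corollary 4.5 (worst-case sizes)** *Let $n\ge2$ and $N\ge12n$, and let $A$ range over monotone operators with at most $N$ points. Then*
$$\Big(\frac N{3n}\Big)^{2n}\le\ \max_A\ \operatorname{size}R_A\ \le16\Big(\frac{11N}n\Big)^{2n}, \tag{10}$$
$$\Big(\frac N{36n}\Big)^{n}\le\ \max_A\ \min_{f\in\mathcal F(A)}\operatorname{size}f\ \le4\Big(\frac{11N}n\Big)^{n}. \tag{11}$$
*If $A$ ranges over cyclically monotone operators only, then (10) still holds. If in addition $n$ is even, then*
$$\Big(\frac N{36n}\Big)^{n}\le\ \max_A\ \min_{f=f^\sharp\in\mathcal F(A)}\operatorname{size}f\ \le16\Big(\frac{22N}n\Big)^{n}. \tag{12}$$

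*Proof.* The upper bounds come from Corollary 2.3. For the lower bounds, use Theorem 2.4 with $M=\lfloor\frac{N-1}{2n}\rfloor-1\ge\frac N{3n}$, and Theorem 4.4 with $M=\lfloor\frac{N-1}{3n}\rfloor\ge\frac N{4n}$. ■

Our operators contain pairs of distinct points with $q(z-w)=0$. The bound on the size survives when this degeneracy is removed.

**Proposition 4.6 (stability)** *Theorem 4.4(i) holds for every monotone operator obtained by moving the points of $A$ sufficiently little. In particular, it holds for a strictly monotone operator with rational coordinates.*

*Proof.* Suppose that monotone sets $A_i$ converge to $A$ point by point, and that $f_i\in\mathcal F(A_i)$ have size at most $m<(M/9)^n$. Pass to a subsequence that epi-converges to a lower semicontinuous convex function $f$ [13, Theorems 7.6 and 7.17]. Since $F_{A_i}\to F_A$ locally uniformly, $f\ge F_A$. Since $f_i\le q$ on $A_i$, we have $f\le q$ on $A$. Hence $f\in\mathcal F(A)$.

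By Attouch's theorem, epi-convergence in $\Gamma(Z)$ implies convergence of the graphs of the subdifferentials [13, Theorem 12.35]. Along a further subsequence, each of the $m$ convex pieces converges to a closed convex set, possibly empty [13, Theorem 4.18]. These limits cover $\operatorname{gra}\partial f$ and lie in it. This contradicts Theorem 4.4(i).

For the last assertion, multiply the coordinate $b=(x-x^*)/\sqrt2$ of each point of $A$ by a number slightly below $1$. The result is strictly monotone, and this is an open condition. ■

**Remark 4.7 (earlier work)** Explicit autoconjugates were given by Penot and Zălinescu [11] under a constraint qualification, and by Bauschke and Wang [4] without one. The two formulas are compared with each other and with the Fenchel sum in [5].

Computing with convex functions by storing their linear-quadratic pieces is developed in [9], and is applied in [8] to Fitzpatrick functions of operators on the real line. We know of no earlier lower bound on the number of pieces that applies to all convex representations.

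Three of our ingredients are classical. Lemma 2.2 is a standard use of McMullen's theorem [10]. Sums and products of polygons are familiar hard cases for convex hull algorithms; see Avis, Bremner and Seidel [1]. Counting connected components to obtain lower bounds is a method of algebraic complexity; see Ben-Or [6].

**Remark 4.8 (scope)** For autoconjugates of general monotone operators, (10) and (11) place the optimal exponent in $[n,2n]$, and we have not determined it. For cyclically monotone operators, Corollary 2.3 gives exponent at most $2\lceil n/2\rceil<2n$. So the kernel average is suboptimal on that class in every dimension $n\ge2$.

Our lower bounds concern the decomposition of $f$ into pieces. They do not concern the cost of one value, which for $R_A$ is given by a convex quadratic program with $O(N+n)$ variables and constraints.

The final example shows that the representing function can need far more pieces than the maximal monotone operator it represents.

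**Example 4.9 (optimality of the Fenchel sum)** Let $n=2$, and let $\varphi_0$ be given by (5). Then $\operatorname{gra}\partial\varphi_0$ is a union of $O(M)$ convex sets. Yet every $f\in\Gamma(Z)$ that satisfies $f\ge q$, with equality on $\operatorname{gra}\partial\varphi_0$, has size at least $M^2/81$. So no choice of convex representation improves the quadratic order in Example 1.3.

*Proof.* The epigraph of $\varphi_0$ is a polyhedron in $\mathbb R^3$ with at most $3M+1$ facets. By Euler's formula it has $O(M)$ faces, and each face contributes at most one convex piece of $\operatorname{gra}\partial\varphi_0$. Every $f$ as above belongs to $\mathcal F(A)$ for the operator $A$ of Proposition 4.2, so Theorem 4.4(i) applies. ■
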